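# Superexponential Control Energy and Remote Optimal Inputs in the Square Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy needed to steer target nodes of a damped lattice is at least the energy of the hardest single target, which grows exponentially with its distance from the driver node. This bound has motivated placing drivers by distance. We determine how far it can be from the truth for the stable nearest neighbor square lattice with one driver, measuring energy by the trace of the inverse steady state output Gramian. First, for any output controllable set of $n$ targets at maximum distance $\ell$, the energy exceeds the bound by a factor of at most $\exp(Cn^2\log(2+\ell/n))$. Target sets built along a spiral attain this factor, up to the constant $C$, whenever $n$ is large and $n\le\ell/16$. The largest finite energy at distance $\ell$ is therefore $\exp(\Theta(\ell^2))$. Second, we construct target sets of arbitrarily large diameter $D$ whose optimal drivers lie at distance $\Theta(D^{3/2})$ from every target. Their optimal energy is $\exp(\Theta(D^{3/2}))$, whereas every driver within distance $O(D)$ either fails or needs energy $\exp(\Omega(D^2))$.

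**Key words:** Networks; Minimum energy control; Lattices; Controllability Gramian; Input placement.

## 1 Introduction

The energy required to control part of a network depends strongly on where the inputs are attached. Gramians are expensive to compute, so one would like to predict this energy, and choose driver nodes, from distances in the graph.

Exponential growth of energy with distance was observed numerically in [3] and analyzed on the path graph in [6]. For the infinite nearest neighbor chain with one driver, Klickstein and Sorrentino [8] found the decay rate of the diagonal Gramian entries. By interlacing, they bounded the trace of the inverse output Gramian from below by the energy of the farthest target. They proposed placing drivers so as to minimize distances to the targets, an approach developed further in [9]. The Gramian of the square lattice was computed in [7], and lower bounds in terms of distance hold for general localized networks [4]. Other work gives energies that are exponential in the number of controlled states per input [1,5,11,12]. These results do not say how much the distance bound can miss on a fixed lattice, or whether the best driver has to be near the targets.

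We answer both questions for the stable nearest neighbor square lattice, with one driver and the steady state Gramian.

The first contribution is the worst case error of the distance bound. For $n$ output controllable targets at maximum distance $\ell$, the logarithm of the ratio of the energy to the bound is $O(n^2\log(2+\ell/n))$ (Theorem 5). This order is attained for all sufficiently large $n\le\ell/16$ (Theorem 9). Thus energy is guaranteed to be exponential in distance only up to order $\sqrt{\ell/\log\ell}$ targets. With more targets it can be finite and as large as $\exp(c\ell^2)$.

The second contribution concerns placement. For certain target sets of diameter $D$, every driver at maximum distance $\ell$ needs energy at least $\exp(c(\ell+D^3/\ell))$. Up to the constant, this is attained along a diagonal ray (Theorem 11). The optimal driver therefore lies at distance of order $D^{3/2}$, far outside the region occupied by the targets.

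Section 2 sets up the model and relates the Gramian to counts of walks. Section 3 proves the upper bound. Section 4 constructs the spirals, and Section 5 applies them to input placement. Section 6 discusses what remains open.

## 2 Preliminaries

### 2.1 The Square Lattice

Nodes are points $v=(v_1,v_2)\in\mathbb Z^2$, and each is adjacent to its four nearest neighbors. We also use the diagonal coordinates $X=v_1+v_2$ and $Y=v_1-v_2$. Their common parity is the *parity* of $v$. The graph distance from the origin is $|v|=\max(|X|,|Y|)$.

A step changes $X$ and $Y$ independently by $\pm1$. Hence the number of $N$-step walks from the origin to $v$ is

$$
w_N(v)=\binom{N}{(N+X)/2}\binom{N}{(N+Y)/2} \tag{1}
$$

if $N\ge|v|$ and $N$ has the parity of $v$. Otherwise $w_N(v)=0$.

### 2.2 Linear Dynamics

We scale time so that edges have weight one. With driver node $a$, the states obey

$$
\dot x_v=-\kappa x_v+\sum_{|v'-v|=1}x_{v'}+\delta_{v,a}\,u(t),\qquad \kappa>4 .
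$$

The damping $\kappa$ is fixed throughout. Positive constants $c,C$ depend only on $\kappa$ and may change from line to line.

The impulse response at $v$ is $e^{-\kappa t}h_{v-a}(t)$, where

$$
h_v(t)=\sum_{N\ge0}w_N(v)\frac{t^N}{N!}=I_{v_1}(2t)\,I_{v_2}(2t)
$$

and $I_j$ is the modified Bessel function. The steady state Gramian [7] has entries

$$
W_{v,v'}=\int_0^\infty e^{-2\kappa t}h_{v-a}(t)\,h_{v'-a}(t)\,dt .
$$

**Definition (Control Energy).** Let $\mathcal T$ be a set of $n$ target nodes with diameter $D$, and let $\bar W$ be the corresponding principal submatrix of $W$. We call $\mathcal T$ *controllable* from $a$ if $\bar W$ is nonsingular. Equivalently, the functions $h_{v-a}$, $v\in\mathcal T$, are linearly independent. Set

$$
E=\operatorname{Tr}(\bar W^{-1}),\qquad E_0=\max_{v\in\mathcal T}\frac1{W_{v,v}},\qquad \ell=\max\Big(1,\max_{v\in\mathcal T}|v-a|\Big),
$$

with $E=\infty$ if $\bar W$ is singular.

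We have $E_0\le1/\lambda_{\min}(\bar W)\le E\le n/\lambda_{\min}(\bar W)$. The inequality $E\ge E_0$ is the bound used in [8].

**Definition (Decay Norm).** Let

$$
\rho(v)=\max\{\xi\cdot v:\ 2\cosh\xi_1+2\cosh\xi_2\le\kappa\},\qquad \rho_{\max}=\max_{v\in\mathcal T}\rho(v-a).
$$

Since $\kappa>4$, $\rho$ is a norm, and $c|v|\le\rho(v)\le C|v|$.

Unless the driver is being varied, we put it at the origin. The next lemma collects standard estimates obtained by exponential tilting.

**Lemma 1.** *For every node $v$:*

*(a) $e^{\rho(v)}|h_v(t)|\le\exp\big(\kappa|t|-4(\operatorname{Im}t)^2/(\kappa|t|)\big)$ for complex $t\neq0$.*

*(b) The function $e^{\rho(v)-\kappa t}h_v(t)$ is $2\kappa$-Lipschitz on $[0,\infty)$, and $W_{v,v}\le Ce^{-2\rho(v)}$.*

*(c) Some integer $N_v\le C|v|$ satisfies $e^{\rho(v)}\kappa^{-N_v}w_{N_v}(v)\ge(2+|v|)^{-C}$.*

**Proof.** Choose $\xi$ with $\xi\cdot v=\rho(v)$ and $2\cosh\xi_1+2\cosh\xi_2=\kappa$. The generating function of the Bessel functions gives

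$$
e^{\rho(v)}h_v(t)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\exp\Big(2t\sum_{j=1}^2\cosh(\xi_j+\mathrm i\theta_j)-\mathrm i\,\theta\cdot v\Big)d\theta .
$$

Part (a) follows from

$$
\operatorname{Re}\big(t\cosh(\xi_j+\mathrm i\theta_j)\big)\le\sqrt{|t|^2\cosh^2\xi_j-(\operatorname{Im}t)^2}\le|t|\cosh\xi_j-\frac{(\operatorname{Im}t)^2}{\kappa|t|}.
$$

The quantity $2\sum_j\cosh(\xi_j+\mathrm i\theta_j)-\kappa$ has modulus at most $2\kappa$ and real part at most $-c\|\theta\|^2$. This gives the Lipschitz bound. It also gives $e^{\rho(v)-\kappa t}h_v(t)\le\min(1,C/t)$ for $t>0$, which proves (b).

For (c) we may assume $v\ne0$. By Lagrange multipliers, $v_j=2\tau\sinh\xi_j$ with $c|v|\le\tau\le C|v|$. Consider the random walk whose four steps have probabilities $e^{\pm\xi_j}/\kappa$. It is at $v$ after $N$ steps with probability $e^{\rho(v)}\kappa^{-N}w_N(v)$. The four step counts $\lceil\tau e^{\pm\xi_j}\rceil$ lead to $v$. Let $N_v$ be their sum. Each count is within $O(1)$ of its mean, so by Stirling's formula these counts have probability at least $cN_v^{-3/2}$. ∎

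### 2.3 From the Gramian to Walk Counts

Call a real vector $d=(d_v)_{v\in\mathcal T}$ *normalized* if $\sum_v|d_v|e^{-\rho(v)}=1$. Such a vector has $\|d\|_\infty\ge1/n$ and $\|d\|_2\le e^{\rho_{\max}}$.

**Lemma 2.** *Let $d$ be normalized, $H=\sum_vd_vh_v$ and $\varepsilon=(d^T\bar Wd)^{1/2}$. Then:*

*(a) $\big|\sum_vd_vw_N(v)\big|\le C^{N+1}\varepsilon^{1/3}$ for all $N\ge0$.*

*(b) $|H(t)|\le C\varepsilon^{\delta}e^{\kappa|t|}$ for $|\arg t|\le2\pi/3$, where $\delta=1/(3+3\kappa^2)$.*

**Proof.** On $[0,\infty)$, the function $\Phi(t)=e^{-\kappa t}H(t)$ is $2\kappa$-Lipschitz and has $L^2$ norm $\varepsilon$. Hence $|\Phi|\le C\varepsilon^{2/3}$ there.

Write $t=z^2$ and $y=\operatorname{Im}z$, so that $|t|-\operatorname{Re}t=2y^2$. By Lemma 1(a), the entire function $\Phi(z^2)$ has modulus at most $e^{2\kappa y^2}$. Apply the three lines theorem between the real axis and the horizontal line at height $2y$. This yields

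$$
|H(t)|\le C\varepsilon^{1/3}e^{\kappa|t|+4\kappa y^2}. \tag{2}
$$

Since $y^2\le|t|$, Cauchy's estimate for $H^{(N)}(0)$ on the circle $|t|=N+1$ gives (a).

If $|\arg t|\le2\pi/3$, then $(\operatorname{Im}t)^2/|t|=4y^2(\operatorname{Re}z)^2/|z|^2\ge y^2$. Lemma 1(a) then gives

$$
|H(t)|\le e^{\kappa|t|-4y^2/\kappa}. \tag{3}
$$

The geometric mean of Eqs. (2) and (3), with weights $1/(1+\kappa^2)$ and $\kappa^2/(1+\kappa^2)$, is (b). ∎

**Corollary 3.** *Suppose that $\|d\|_\infty\le K\max_{N\le4\ell}\big|\sum_vd_vw_N(v)\big|$ for every real vector $d$. Then $E\le K^6e^{C\ell}$.*

**Proof.** For normalized $d$, Lemma 2(a) gives $1/n\le Ke^{C\ell}\varepsilon^{1/3}$. Also $\|d\|_2\le e^{C\ell}$ and $n\le(2\ell+1)^2$. Hence $\lambda_{\min}(\bar W)\ge K^{-6}e^{-C\ell}$. ∎

## 3 Arbitrary Target Sets

### 3.1 A Determinant Test for Controllability

Put $b_N(v)=w_N(v)/(N!)^2$ for $N\ge0$, and $b_N(v)=0$ for $N<0$. Define the polynomials

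$$
g_k(N,v)=\binom{\frac{N+X}2}{k}\binom{\frac{N-X}2}{k}\binom{\frac{N+Y}2}{k}\binom{\frac{N-Y}2}{k}.
$$

By Eq. (1), for all integers $N,k\ge0$,

$$
b_{N-2k}(v)=(k!)^4\,g_k(N,v)\,b_N(v). \tag{4}
$$

Let

$$
\Delta_{\mathcal T}(N)=\det\big[g_k(N,v)\big]_{0\le k<n,\ v\in\mathcal T}.
$$

Its total degree in $N$ and the node coordinates is at most $2n(n-1)$.

**Lemma 4.** *The set $\mathcal T$ is controllable if and only if $\Delta_{\mathcal T}\not\equiv0$. In that case $n\le2\min(\ell,D)+2$. Moreover, for either parity, the matrix $[b_N(v)]$ formed from the targets of that parity and any $\ell+1$ nonnegative integers $N$ of that parity then has independent columns.*

**Proof.** For $\sigma\in\{0,1\}$, let $\ell_\sigma$ be the largest integer of parity $\sigma$ not exceeding $\ell$. Set

$$
\beta_\sigma(N)=\Big[\Gamma\Big(\tfrac{N+\ell_\sigma}2+1\Big)\Gamma\Big(\tfrac{N-\sigma}2+1\Big)\Big]^{-2}.
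$$

For a target $v$ of parity $\sigma$, set

$$
P_v(N)=\prod_{Z=|X|,\,|Y|}\Bigg(\prod_{Z<j\le\ell}\frac{N+j}2\ \prod_{0\le j<Z}\frac{N-j}2\Bigg),
$$

where $j$ runs over integers of parity $\sigma$. Then $b_N(v)=\beta_\sigma(N)P_v(N)$ for every $N\ge0$ of parity $\sigma$.

The function $h_v$ is even or odd according to $\sigma$. So $\mathcal T$ is controllable exactly when the $P_v$ are independent within each parity class. These polynomials have degree at most $\ell$. After removing the factors common to a class, they have degree at most $D$. This proves the last two assertions.

If $\mathcal T$ is not controllable, one class satisfies a nontrivial relation $\sum_v d_vb_N(v)=0$ for all $N$. By Eq. (4), $(d_vb_N(v))_v$ is a nonzero null vector of $[g_k(N,v)]$ for infinitely many $N$. Hence $\Delta_{\mathcal T}\equiv0$.

Conversely, suppose that $\mathcal T$ is controllable and $\Delta_{\mathcal T}\equiv0$. Take a minimal subset $S$ with $\Delta_S\equiv0$. It has at least two elements. For all large real $N$, the functions $\gamma_v=\beta_\sigma P_v$ are positive and satisfy

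$$
\gamma_v(N-2k)=(k!)^4g_k(N,v)\gamma_v(N).
$$

Thus for large even $N$ the square matrix $[\gamma_v(N-2k)]_{0\le k<|S|,\,v\in S}$ is singular. By minimality, any $|S|-1$ consecutive rows are independent. The matrices at $N$ and $N+2$ share that many rows, so they have the same one dimensional kernel.

It follows that $\beta_0P+\beta_1\tilde P=0$ at all large even integers, for some polynomials $P,\tilde P$. By independence within each class they are not both zero, and therefore neither is zero. So $\beta_1/\beta_0$ agrees with a rational function $r$ at these integers, and

$$
\frac{r(N)}{r(N-2)}=\frac{N^2(N+\ell_0)^2}{(N-1)^2(N+\ell_1)^2}
$$

identically. Count zeros minus poles over the even integers. The count telescopes to $0$ on the left and equals $4$ on the right, a contradiction. ∎

### 3.2 Upper Bound on the Control Energy

**Theorem 5.** *Let $\mathcal T$ be controllable and let $\Lambda=n^2\log(2+\ell/n)$. Then*

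$$
c\,e^{2\rho_{\max}}\le E_0\le E\le e^{2\rho_{\max}+C\Lambda}.
$$

*In particular, $E/E_0\le e^{C\Lambda}$.*

**Proof.** The first inequality follows from Lemma 1(b). For the last we distinguish two cases.

*Case 1: $n^2\ge\ell$.* We count zeros of the determinant, in analogy with the Wronskian method for function fields [2].

Fix a parity class $S\subset\mathcal T$ with $s\ge1$ nodes, and choose $N_0\in\{3\ell,3\ell+1\}$ of the same parity. Consider the integer matrix with rows $(g_k(N_0,v))_{v\in S}$, $k\ge0$. By Eq. (4) and Lemma 4, rows $0,\dots,\ell$ have rank $s$. Let $k_1<\dots<k_s\le\ell$ index the rows that are not in the span of the preceding rows.

For $0\le j\le\ell$, Eq. (4) shows that the matrix defining $\Delta_S(N_0-2j)$ equals rows $j,\dots,j+s-1$, up to nonzero row and column factors. Its corank is therefore at least $\#\{i:k_i\ge j+s\}$. The determinant of a polynomial matrix vanishes to order at least its corank. Since $\Delta_S\not\equiv0$, summing over $j$ gives

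$$
\sum_i\max(k_i-s+1,0)\le2s(s-1).
$$

Hence $\sum_ik_i\le3n^2$.

Put $r=4\ell/n$, which is at least $1$ by Lemma 4. The entries of row $k$ are bounded by $\binom{N_0}k^4$, and

$$
\binom{N_0}k\le r^k(1+1/r)^{N_0}\le r^ke^n .
$$

The square matrix formed by rows $k_1,\dots,k_s$ has nonzero integer determinant. By Cramer's rule, the entries of its inverse have modulus at most $n!\,r^{12n^2}e^{4n^2}\le e^{C\Lambda}$.

For $k\le\ell$ and any real vector $d$, Eq. (4) gives

$$
\sum_{v\in S}g_k(N_0,v)\,w_{N_0}(v)\,d_v=\Big[\frac{N_0!}{k!\,k!\,(N_0-2k)!}\Big]^2\sum_{v\in\mathcal T}d_vw_{N_0-2k}(v).
$$

The squared factor is at most $9^{N_0}$, and $w_{N_0}(v)\ge1$ on $S$. Applying this to both classes, we may take $K=e^{C\Lambda+C\ell}$ in Corollary 3. Since $\ell\le n^2$, we get $E\le e^{C\Lambda}$.

*Case 2: $n^2<\ell$.* Here $n^2\log\ell\le2\Lambda$. Let $d,H,\varepsilon$ be as in Lemma 2. Since $\|d\|_2\le e^{\rho_{\max}}$, it suffices to prove $\varepsilon\ge\ell^{-Cn^2}$.

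Choose $u\in\mathcal T$ with $|d_u|\ge e^{\rho(u)}/n$. We isolate its response by a differential operator. Let $A_k(N)$ be the cofactors of column $u$ in $\Delta_{\mathcal T}(N)$, and put

$$
B_k(N)=(k!)^{-4}A_k(N)\prod_{j=0}^{2k-1}(N-j).
$$

These polynomials have degree at most $2n^2$ and coefficients bounded by $\ell^{Cn^2}$. Write $\vartheta=t\,d/dt$. Comparing Taylor coefficients by means of Eq. (4) gives

$$
F:=\sum_{k=0}^{n-1}B_k(\vartheta)\big(t^{2k}H\big)=d_u\,\Delta_{\mathcal T}(\vartheta)h_u . \tag{5}
$$

In particular, $F$ is even or odd.

By the degree bound, some $N\in\{N_u+2,N_u+4,\dots,N_u+4n^2\}$ has $\Delta_{\mathcal T}(N)\ne0$. Note that $2\le N\le C\ell$. Each $(2^kk!)^4g_k(N,v)$ is an integer, so $|\Delta_{\mathcal T}(N)|\ge\ell^{-Cn^2}$. Also $w_N(u)\ge w_{N_u}(u)$. Lemma 1(c) and Eq. (5) now give

$$
\kappa^{-N}|F^{(N)}(0)|=\kappa^{-N}|d_u\Delta_{\mathcal T}(N)|\,w_N(u)\ge\ell^{-Cn^2}. \tag{6}
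$$

For a bound in the other direction, let $|t|=N/\kappa$, $\operatorname{Re}t\ge0$ and $|\zeta|\le1/N$. Then $|\arg(te^\zeta)|\le\pi/2+1/2<2\pi/3$ and $\kappa|te^\zeta|\le N+2$. By Lemma 2(b),

$$
\big|(te^\zeta)^{2k}H(te^\zeta)\big|\le\ell^{Cn}\varepsilon^\delta e^N\qquad(0\le k<n).
$$

The operator $\vartheta$ acts as differentiation in $\zeta$. Cauchy's estimates in $\zeta$ therefore give $|F(t)|\le\ell^{Cn^2}\varepsilon^\delta e^N$. By parity, this holds on the whole circle $|t|=N/\kappa$. Hence

$$
\kappa^{-N}|F^{(N)}(0)|\le\ell^{Cn^2}\varepsilon^\delta\,N!\,(e/N)^N\le\ell^{Cn^2}\varepsilon^\delta .
$$

Comparison with Eq. (6) completes the proof. ∎

For sufficiently few targets, this justifies placement by distance, provided that distance is measured by $\rho$.

**Corollary 6.** *Let $\mathcal T$ have diameter $D\ge1$ and be controllable from some node. Put $\rho_*=\min_a\max_{v\in\mathcal T}\rho(v-a)$. Then*

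$$
\log\min_aE=2\rho_*+O\big(n^2\log(2D)\big).
$$

*Every optimal driver has $\rho_{\max}\le\rho_*+Cn^2\log(2D)$, and hence $\ell\le CD^2\log(2D)$.*

**Proof.** By Lemma 4, $\Delta_{\mathcal T-a}(N)$ is a nonzero polynomial in $(N,a)$ of degree less than $2n^2$. So every $2n^2\times2n^2$ block of nodes contains a driver that controls $\mathcal T$. Choose a block containing a node that attains $\rho_*$. The resulting driver has $\rho_{\max}\le\rho_*+Cn^2$ and $\ell\le C(D+n^2)$. All claims now follow from Theorem 5 and $n\le2D+2$. ∎

## 4 Spiral Target Sets

### 4.1 Rectangles and Skeletons

A *rectangle* is the set of all nodes of one parity whose coordinates $X$ and $Y$ lie in given bounded intervals. We draw $X$ increasing to the right and $Y$ increasing upward.

A *cell* is a rectangle with two rows and two columns. We label its lower left, lower right, upper left and upper right nodes by $00,10,01,11$. They are the four neighbors of a node $o$, the *center* of the cell.

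The recurrence $t(I_{j-1}(2t)-I_{j+1}(2t))=jI_j(2t)$ gives $t(h_{00}-h_{11})=o_1h_o$ and $t(h_{01}-h_{10})=o_2h_o$. So for each $t$, the function $U(v)=h_v(t)$ satisfies

$$
U_{11}-U_{00}=q\,(U_{10}-U_{01}),\qquad q=\frac{o_1}{o_2}=\frac{X+Y}{X-Y}, \tag{7}
$$

where $X,Y$ are evaluated at the center. Identities of this kind are known for lattice Green functions [10,14]. We use Eq. (7) only where $q$ is finite and nonzero. A function satisfying it in every cell of a rectangle is called a *solution*.

**Definition (Skeleton).** Build a rectangle $R$ from a single node by repeatedly adjoining a full row or column along one side. Select the initial node, and one node from each row or column as it is adjoined. The selected nodes form a *skeleton* of $R$.

When a row or column is adjoined, Eq. (7) determines its values from any one of them and the earlier values. Thus arbitrary values on a skeleton $S$ extend to exactly one solution on $R$. For $u\in S$, let $U^u$ be the solution equal to $1$ at $u$ and $0$ elsewhere on $S$. Then

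$$
h_v=\sum_{u\in S}U^u(v)\,h_u\qquad(v\in R), \tag{8}
$$

and the same identity holds with any solution in place of $h$.

**Lemma 7.** *Let $R_1,R_2,\dots$ be finitely many rectangles of one parity, each strictly above and to the right of the preceding one. Let $\mathcal T$ be the union of one skeleton of each, and let $R$ be the smallest rectangle containing $\mathcal T$. Suppose that $R$ lies in the region $X>Y\ge0$, that its longest side has $m$ nodes, and that $\log q\le\mu$ in all its cells, where $\mu\ge0$. Then $\mathcal T$ is controllable, and*

$$
\log E\le C\big(\ell+m\log(2\ell)+m^2\mu\big).
$$

**Proof.** A skeleton meets every row and column of its rectangle. So $R$ contains each $R_i$ and lies within distance $\ell$ of the origin.

Choose a staircase $v_0,\dots,v_J$ in $R$ that moves right or up at each step and passes through the lower left and upper right corners of every $R_i$. Then $J\le\min(2m,\ell)$, and the part of the staircase in $R_i$ is a skeleton of $R_i$.

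We first treat the staircase. Suppose that $\big|\sum_j\alpha_jw_N(v_j)\big|\le1$ for all $N\le4\ell$. Step $j$ raises $X$ or $Y$ from $Z_j-1$ to $Z_j+1$, for some $1\le Z_j\le\ell$. For $N\ge\ell$ of the parity of $R$, Eq. (1) gives

$$
w_N(v_j)=w_N(v_0)\,\phi_j(N+1),\qquad \phi_j(z)=\prod_{i=1}^j\frac{z-Z_i}{z+Z_i}.
$$

Let $f=\sum_j\alpha_j\phi_j$. The polynomial $P(z)=f(z)\prod_{i=1}^J(z+Z_i)$ has degree at most $J$. Since $w_N(v_0)\ge1$, we have $|P|\le(6\ell)^J$ at $J+1$ distinct integers in $[\ell,5\ell]$. Lagrange interpolation gives $|P|\le(C\ell)^{2J}$ on the circle $|z-\ell|=\ell$.

This circle encloses every $Z_i$ and no $-Z_i$, and it stays at distance at least $1$ from all these points. Put $Z_{J+1}=1$. As in classical rational interpolation [13], integration over the circle gives

$$
\alpha_0+\dots+\alpha_j=\frac1{2\pi\mathrm i}\oint\frac{f(z)\,dz}{\phi_j(z)(z-Z_{j+1})}.
$$

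Indeed, $\phi_k/(\phi_j\cdot(z-Z_{j+1}))$ has no pole inside the circle if $k>j$. If $k\le j$, all its poles are inside and it behaves like $1/z$ at infinity. The integrand equals $P$ divided by a product of factors $z\pm Z_i$. Therefore $|\alpha_j|\le(C\ell)^{2J+1}$ for all $j$.

Now let $d$ be a vector on $\mathcal T$ with $\big|\sum_ud_uw_N(u)\big|\le1$ for $N\le4\ell$. Applying Eq. (8) to the staircase within each $R_i$ gives $\sum_ud_uh_u=\sum_j\alpha_jh_{v_j}$, and the bound above applies to these $\alpha_j$. The same identities, applied to the solutions $U^u$ of the skeleton $\mathcal T\cap R_i$, give

$$
d_u=\sum_{v_j\in R_i}\alpha_jU^u(v_j).
$$

It remains to bound $U^u$. Suppose $|U^u|\le M$ before a row or column is adjoined, with $M\ge1$. Since $1\le q\le e^\mu$, Eq. (7) bounds each new value by $e^\mu(M'+2M)$, where $M'$ is the modulus of the preceding new value. The bound $M$ thus grows by a factor of at most $2me^{m\mu}$. There are fewer than $2m$ adjunctions, so $|U^u|\le(2me^{m\mu})^{2m}$. Corollary 3 finishes the proof. ∎

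### 4.2 Amplification Along a Spiral

When $|q|>1$, a solution that is propagated clockwise around a rectangle is multiplied by about $|q|$ at each horizontal step. It is divided by about $|q|$ at each vertical step. A circuit of a wide rectangle therefore gives an exponential gain, and a spiral repeats this gain using only four new targets per circuit.

**Definition (Spiral).** Start with a row of $14k$ nodes, all of them targets. Perform the following cycle $k$ times.

1. Adjoin a row at the top, with a target at its left end.
2. Adjoin a column on the right, with a target at its top end.
3. Adjoin a row at the bottom, with a target at its right end.
4. Adjoin a column on the left, with a target at its bottom end.

The resulting $18k$ targets form a *$k$-spiral*. It is a skeleton of a rectangle with $16k$ columns and $2k+1$ rows. Exchanging top and bottom gives a *reflected $k$-spiral*.

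**Lemma 8.** *Let $\mathcal T$ contain a $k$-spiral with rectangle $R$. Suppose that $\mu\le\log|q|\le2\mu$ in every cell of $R$, and that $e^{\mu k}\ge128k$. Then, for some $v\in R$,*

$$
E\ge e^{32\mu k^2}/W_{v,v}.
$$

*The same holds for a reflected spiral with $\log|q|$ replaced by $-\log|q|$.*

**Proof.** Reflection replaces $q$ by $1/q$ in Eq. (7), so it suffices to prove the first statement. Put $Q=e^\mu$. Let $U$ be the solution equal to $1$ at the target of the first adjoined row and $0$ at all other targets of the spiral.

Number the adjoined rows $r=1,\dots,2k$. Let $S_r$ be the value of $|U|$ at the end of row $r$ opposite its target, at the time that row is adjoined. Let $M_r$ be the maximum of $|U|$ on the rectangle just before that time. We prove by induction that

$$
S_r\ge Q^{8kr},\qquad M_r\le Q^{-7k}S_r,\qquad |U|\le3S_r\ \text{ on row }r. \tag{9}
$$

The solution vanishes on the starting row, so $M_1=0$. Along row $1$ it is multiplied by $-q$ at each step. Hence $S_1\ge Q^{14k-1}$, and Eq. (9) holds for $r=1$.

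Assume Eq. (9) for some $r<2k$. A half turn leaves Eq. (7) unchanged, so we may suppose that row $r$ is a top row.

*The next column.* Its values are found from top to bottom by

$$
U_{10}=U_{01}+(U_{11}-U_{00})/q .
$$

In the top cell, $U_{11}=0$, $|U_{01}|=S_r$ and $|U_{00}|\le M_r$. In each lower cell, the preceding column value is divided by $q$ and changed by at most $2M_r$. There are at most $2k$ cells. So all column values have modulus at most $S_r+4kM_r\le2S_r$, and $M_{r+1}\le3S_r$. The bottom value $\omega$ satisfies

$$
|\omega|\ge Q^{-4k}S_r-4kM_r\ge\tfrac12Q^{-4k}S_r .
$$

*The next row.* Its values are found from right to left by

$$
U_{00}=U_{11}+qU_{01}-qU_{10}.
$$

In the first cell, $U_{10}=0$, $U_{11}=\omega$ and $|U_{01}|\le M_r$. In each later cell, the preceding row value is multiplied by $-q$ and changed by at most $2Q^2M_r$. There are at most $16k$ cells.

Each value after the target therefore has the form $\Pi\cdot(\omega+\eta)$. Here $\Pi$ is the product of the factors $-q$ applied so far, and

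$$
|\eta|\le32kQ^2M_r\le\tfrac14Q^{-4k}S_r\le\tfrac12|\omega| .
$$

The modulus of $\Pi$ increases along the row and ends at no less than $Q^{14k-1}$. Hence $|U|\le3S_{r+1}$ on the row, and

$$
S_{r+1}\ge\tfrac14Q^{10k-1}S_r\ge Q^{8k}S_r .
$$

Finally, $M_{r+1}\le3S_r\le Q^{-7k}S_{r+1}$. This completes the induction.

Choose $v\in R$ with $|U(v)|=S_{2k}\ge Q^{16k^2}$. By Eq. (8), $h_v=\sum_ud_uh_u$ for a vector $d$ supported on the spiral, one of whose entries is $U(v)$. Since $d^T\bar Wd=W_{v,v}$, we obtain $\lambda_{\min}(\bar W)\le Q^{-32k^2}W_{v,v}$. ∎

### 4.3 Sharpness of the Upper Bound

**Theorem 9.** *There is a constant $n_0$ such that, for all integers $n\ge n_0$ and $\ell\ge16n$, some controllable set of $n$ targets with maximum distance $\ell$ satisfies*

$$
E/E_0\ge\exp\big(c\,n^2\log(\ell/n)\big).
$$

**Proof.** Take a $k$-spiral with $k=\lfloor n/18\rfloor$. Adjoin at most $17$ further columns, each with one target, to obtain a skeleton with $n$ nodes. On its rectangle, each of $v_1$ and $v_2$ ranges over $n$ consecutive integers.

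Translate the rectangle so that $n<v_2\le2n$ and the largest value of $X$ is $\ell$. Then $\ell-3n<v_1\le\ell$. In particular $X>Y>0$, so the set is controllable by Lemma 7.

Every cell has $\ell/(4n)\le q\le\ell/n$. Since $\ell/n\ge16$, Lemma 8 applies with $\mu=\log(\ell/(4n))$ once $k\ge5$. With Lemma 1(b), it gives

$$
E\ge c\,e^{32\mu k^2+2\rho(v)}
$$

for some node $v$ of the rectangle.

Theorem 5, applied to single targets, gives $E_0\le\ell^Ce^{2\rho_{\max}}$. Moreover, $\rho_{\max}\le\rho(v)+Cn$ and $\ell\le(\ell/n)^n$. Therefore

$$
\log(E/E_0)\ge(16k^2-Cn)\log(\ell/n),
$$

which proves the claim for large $n$. ∎

**Corollary 10.** *As $\ell\to\infty$:*

*(a) The largest finite energy of a target set with maximum distance $\ell$ is $\exp(\Theta(\ell^2))$.*

*(b) The bound $E\le e^{O(\ell)}$ holds for all controllable sets with maximum distance $\ell$ and at most $n(\ell)$ targets if and only if $n(\ell)=O\big(\sqrt{\ell/\log\ell}\big)$.*

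**Proof.** The upper bounds follow from Theorem 5 and $n\le2\ell+2$. For the lower bound in (a), use Theorem 9 with $n=\lfloor\ell/16\rfloor$. For necessity in (b), use it with $\min(n(\ell),\lfloor\sqrt\ell\rfloor)$ targets, along a sequence on which $n(\ell)^2\log\ell/\ell\to\infty$. ∎

## 5 Optimal Input Placement

The gain in Lemma 8 depends on the direction from which the driver sees the spiral. Ten spirals suffice to cover every driver position. The gain can then be made small only by moving the driver far away in a nearly diagonal direction, where $|q|$ is close to $1$.

Put $G=1000k$. For $r=1,\dots,10$, place a $k$-spiral so that the lower left corner of its rectangle has $(X,Y)=(2rG,rG)$. Use a reflected spiral when $r$ is even. Let $\mathcal T_k$ be the union of these spirals. It has $180k$ targets and diameter $D=\Theta(k)$.

**Theorem 11.** *For all sufficiently large $k$, the target set $\mathcal T_k$ has the following properties.*

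*(a) Every driver $a\in\mathbb Z^2$ satisfies $\log E\ge c\,(\ell+k^3/\ell)$.*

*(b) Every driver $a=(-L,-L)$ with $L\ge10G$ satisfies $\log E\le C\,(\ell+k^3/\ell)$.*

**Proof.** From now on, measure $X$ and $Y$ relative to the driver.

(a) At the lower left corner of rectangle $r$, the four forms $X$, $Y$, $X+Y$ and $X-Y$ take the values

$$
2G(r-r_1),\qquad G(r-r_2),\qquad 3G(r-r_3),\qquad G(r-r_4),
$$

where the real numbers $r_i$ depend on $a$.

Discard each index $r$ with $|r-r_i|<1/2$ for some $i$. At least six indices remain, and the $r_i$ divide the line into at most five intervals. Some interval contains two remaining indices, and hence two consecutive ones.

At the corners of these two rectangles, each form has modulus at least $500k$. Within either rectangle, it differs from its corner value by at most $36k$. So each form keeps one sign on the two rectangles, including at their cell centers.

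The sign of $\log|q|$ is that of $XY$, and

$$
\big|\log|q|\big|=\log(1+\chi),\qquad \chi=\frac{2\min(|X|,|Y|)}{\min(|X+Y|,|X-Y|)} .
$$

Within either rectangle, $\chi$ varies by a factor of at most $(536/464)^2<2$. Its denominator equals $\big||X|-|Y|\big|\le\ell$, so $\chi\ge k/\ell$. Note also that $\ell\ge k$.

The two spirals have opposite orientations, while $\log|q|$ has the same sign on both. Choose the spiral whose orientation matches this sign in Lemma 8. Let $\mu$ be the minimum of $|\log|q||$ over its cells. Then $|\log|q||\le2\mu$ in these cells, and $\mu\ge k/(2\ell)$.

If $\ell\le k^{3/2}$, then $e^{\mu k}\ge e^{\sqrt k/2}\ge128k$ for large $k$. Lemma 8 and $W_{v,v}\le C$ then give

$$
\log E\ge16k^3/\ell-C .
$$

For every $\ell$, Lemma 1(b) gives $\log E\ge\log E_0\ge c\ell-C$. Since $\ell\ge k^3/\ell$ when $\ell\ge k^{3/2}$, the two bounds prove (a).

(b) Here $\ell=\Theta(L)$. The smallest rectangle containing $\mathcal T_k$ has $O(k)$ nodes per side, and on it $X\ge2L+2G$ and $0\le Y\le11G$. Thus $X>Y$, and in every cell

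$$
\log q\le\frac{2Y}{X-Y}\le\frac{Ck}{\ell}.
$$

Lemma 7 gives $\log E\le C(\ell+k\log(2\ell)+k^3/\ell)$. The middle term is $O(k^{3/2})$ if $\ell\le k^2$, and $O(\ell)$ otherwise. Since $\ell+k^3/\ell\ge2k^{3/2}$, it can be absorbed. ∎

**Corollary 12.** *For the sets $\mathcal T_k$, as $k\to\infty$:*

*(a) The minimum energy over all single drivers is $\exp(\Theta(D^{3/2}))$.*

*(b) Every optimal driver is at distance $\Theta(D^{3/2})$ from every target.*

*(c) Any driver that minimizes the maximum or the total distance to the targets, in a fixed norm, has $E\ge\exp(\Omega(D^2))$. This remains true when the minimization is restricted to drivers that control $\mathcal T_k$.*

**Proof.** Part (a) follows from Theorem 11 with $L=\lceil k^{3/2}\rceil$. An optimal driver must then satisfy $\ell+k^3/\ell\le Ck^{3/2}$, so $\ell=\Theta(k^{3/2})$. This gives (b), because $D=\Theta(k)$.

The driver $(-10G,-10G)$ controls $\mathcal T_k$ and is within distance $O(D)$ of all targets. Hence every driver in (c) has $\ell=O(D)$, and Theorem 11(a) applies. ∎

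## 6 Discussion and Conclusion

For one driver in the stable square lattice, the worst case error in the logarithm of the distance bound has order $n^2\log(\ell/n)$ throughout the range $n_0\le n\le\ell/16$. When $n^2\log D=o(D)$ and some driver controls the targets, distance in the norm $\rho$ determines the optimal exponent. With order $D$ targets, minimizing distance can increase that exponent by a factor of order $\sqrt D$ or more. These examples leave the results of [8] for the chain intact, but they limit the extension of its placement rule to the plane.

The lower bounds on $E$ also hold for every finite control time, since the Gramian increases with time. The upper bounds are proved only for the steady state. We have not treated several drivers or the log determinant metric, and we have not optimized constants.

One gap remains in the placement result. Corollary 12 forces an optimal driver to distance of order $D^{3/2}$, while Corollary 6 shows that it is never farther than $O(D^2\log D)$. The exact worst case lies between these two orders.
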